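# Arbitrary Denoisers for Compressed Sensing at the Denoising Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Johnstone and Montanari predicted that a signal can be recovered from Gaussian measurements once their number exceeds the normalized risk $D$ of a denoiser for that signal. Existing proofs require a Lipschitz denoiser. We prove that this threshold is achievable for every measurable denoiser. For each fixed $\varepsilon>0$, our algorithm uses the denoiser as a black box and recovers the signal from $(1+\varepsilon)D$ measurements, plus a polylogarithmic term. Its running time is polynomial in the dimensions and in the number of bits of accuracy. With noise, it attains the error predicted by state evolution, up to a margin $\varepsilon$. We also show that approximate message passing itself can fail in this generality, and that the degree of the polynomial must grow at least as $1/\varepsilon$. Applications are given to learned denoisers and to matrices with repeated eigenvalues.

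## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ is observed through $m$ linear measurements, usually far fewer than $N$. Recovery is possible only with prior knowledge of the signal. This knowledge is often supplied by a denoiser, which estimates $x$ from a copy corrupted by white noise. Denoisers have been used in this way for sparse vectors (Donoho et al., 2009), low-rank matrices (Romanov and Gavish, 2018) and images (Metzler et al., 2016).

The simplest scheme alternates a gradient step with a denoising step. After the first round, however, the estimate depends on the measurement matrix, and the denoiser no longer receives white noise. Approximate message passing (AMP) corrects for this dependence, and its error follows a scalar recursion called state evolution (Bayati and Montanari, 2011).

State evolution led Donoho, Johnstone and Montanari (2013) to a general formula. If the denoiser has risk at most $D\tau^2$ at every noise level $\tau$, then slightly more than $D$ measurements should suffice. The formula is a theorem for proximal maps of convex penalties (Amelunxen et al., 2014; Oymak and Hassibi, 2016). Berthier et al. (2020) proved state evolution for uniformly Lipschitz non-separable denoisers. Rush and Venkataramanan (2018) and Li and Wei (2024) gave finite-sample versions for separable Lipschitz denoisers.

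These results need more than a small risk. Hard thresholding and the truncated singular value decomposition are discontinuous. The shrinker of Romanov and Gavish (2018) is not Lipschitz, and they suggest this as the reason for its unusually wide phase transition. For a learned denoiser, training controls a mean squared error and gives no bound on a Lipschitz constant. Posterior sampling needs no regularity (Jalal et al., 2021), but it is intractable in general under cryptographic assumptions (Gupta et al., 2024). To our knowledge, it has remained open whether small denoising risk alone implies efficient recovery at the predicted threshold.

In this paper we show that it does. We extract from the measurements a Gaussian observation of $x$, apart from one scalar and a few coordinates in a known subspace. The algorithm guesses the missing values and selects among the answers of the denoiser on held-out measurements. It never compares the values of the denoiser at two nearby inputs, so continuity plays no role. A lower bound shows that repeated calls cannot be avoided. For small failure probabilities, the exponents in the two bounds agree up to an absolute constant.

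## 2. Denoising Risk and Gaussian Inequalities

We observe
$$y=Ax+\sigma\xi,$$
where $x\in\mathbb R^N$ is fixed, $\sigma\ge0$, and $A\in\mathbb R^{m\times N}$ and $\xi\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. Throughout, $Z$ and $W$ are independent standard Gaussian vectors in $\mathbb R^N$, and $\gamma$ is their law. Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. Running times count operations on real numbers.

**Definition 1.** A *denoiser* is a measurable map $F:\mathbb R^N\times(0,\infty)\to\mathbb R^N$. Its *risk* at $x$ is
$$R(\tau)=\mathbb E\|F(x+\tau Z,\tau)-x\|^2 .$$

In this notation, state evolution is the recursion
$$\tau_{t+1}^2=(\sigma^2+R(\tau_t))/m. \tag{1}$$

Besides standard concentration inequalities (Vershynin, 2018), we use the following form of reverse hypercontractivity (Borell, 1982; see also Mossel et al., 2006).

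**Theorem 2.** For measurable $H,\Omega\subseteq\mathbb R^N$ and $0\le\rho<1$,
$$\mathbb P\big(Z\in H,\ \rho Z+\sqrt{1-\rho^2}\,W\in\Omega\big)\ge(\gamma(H)\gamma(\Omega))^{1/(1-\rho)} .$$

The next lemma takes the place of a Lipschitz assumption.

**Lemma 3.**

(a) Let $s>0$, $0\le\rho\le1-s$ and $\gamma(\Omega)\ge\mu>0$. Put $\varphi(z)=\mathbb P(\rho z+\sqrt{1-\rho^2}\,W\in\Omega)$. Then $\gamma\{\varphi<(\alpha\mu)^{1/s}\}\le\alpha$ for every $\alpha\in(0,1)$.

(b) For measurable $f:\mathbb R^N\to[0,1]$ and $v\in\mathbb R^N$,
$$e^{-\|v\|^2}(\mathbb Ef(W))^2\le\mathbb Ef(W+v)\le\big(e^{\|v\|^2}\mathbb Ef(W)\big)^{1/2}.$$

**Proof.** For (a), let $H$ be the set in question. Theorem 2 gives
$$(\gamma(H)\mu)^{1/s}\le\int_H\varphi\,d\gamma\le(\alpha\mu)^{1/s}.$$
For (b), apply Cauchy–Schwarz to $\mathbb Ef(W+v)=\mathbb E[f(W)e^{\langle v,W\rangle-\|v\|^2/2}]$. This gives the upper bound. Applying that bound to $f(\cdot+v)$ and $-v$ gives the lower bound. ∎

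## 3. Denoising Risk for Compressed Sensing

Our main result says that whenever (1) decreases with a margin down to a level $\tau_*$, that level can be reached. It is proved in Section 4.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon,\delta\le1/10$ and $\tau_*>0$, and let $L\ge1$ be an integer with $\sigma^2+\|x\|^2\le4^L\tau_*^2$. Put $u=4\log(NmL/\delta)$. Assume that $m\ge C\varepsilon^{-6}u^2$ and
$$(1+\varepsilon)(\sigma^2+R(\tau))\le m\tau^2\qquad\text{for all }\tau\ge\tau_*. \tag{2}$$
Given $(A,y,\varepsilon,\delta,\tau_*,L)$, Algorithm 1 makes at most
$$(Nm)^{C\varepsilon^{-1}\log(1/\varepsilon)}\,(L/\delta)^{C/\varepsilon} \tag{3}$$
calls to $F$, with $\mathrm{poly}(N,m)$ operations per call. With probability at least $1-\delta$, its output satisfies
$$\|\hat x-x\|^2\le(1+\varepsilon)R(\tau_*)+C\varepsilon^{-5}u^2\,\frac{\sigma^2}{m}.$$

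**Corollary 5.** Replace (2) by the assumption that $R(\tau)\le D\tau^2$ for all $\tau>0$. Each of the following bounds is achieved with probability at least $1-\delta$.

(a) If $\sigma=0$, $\|x\|\le1$ and $m\ge(1+\varepsilon)D$, then $\|\hat x-x\|\le\sqrt m\,2^{-L}$.

(b) If $\sigma>0$ and $m>(1+\varepsilon)D$, then
$$\|\hat x-x\|^2\le\frac{(1+\varepsilon)^2\sigma^2D}{m-(1+\varepsilon)D}+C\varepsilon^{-5}u^2\,\frac{\sigma^2}{m}.$$

**Proof.** Take $\tau_*=2^{-L}$ in (a) and $\tau_*^2=(1+\varepsilon)\sigma^2/(m-(1+\varepsilon)D)$ in (b). ∎

The leading constants cannot be improved. If $x$ ranges over a subspace of dimension $D$ and $F$ is the projection onto it, then $R(\tau)=D\tau^2$. Recovery is then impossible for $m<D$, and the minimax risk for $m>D+1$ is $\sigma^2D/(m-D-1)$ (see Mourtada, 2022).

The next theorem explains the size of (3).

**Theorem 6.** Fix $0<\varepsilon\le1/10$ and $j\ge1$. For sufficiently large $m$, let $N=m^2$, $D=m/(1+\varepsilon)$, $\delta=N^{-j}$ and $\sigma=0$. Consider any randomized algorithm that makes at most $\delta^{-1/(40\varepsilon)}$ calls to the denoiser. There are a unit vector $x$ and a denoiser with $R(\tau)\le D\tau^2$ for all $\tau$ such that $\mathbb P(\|\hat x-x\|>1/2)>\delta$.

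**Proof.** Draw $x$ uniformly from the unit sphere and, independently, $\theta\sim\gamma$. Put $\lambda=\sqrt{D/N}$, which tends to zero, and write $\hat Y=Y/\|Y\|$, with $\hat0=0$. Let $F(Y,\tau)=x$ if
$$\langle\hat Y,x\rangle\ge\sqrt2\lambda,\qquad\text{or if}\qquad\langle\hat Y,x\rangle\ge(1-\varepsilon)\lambda\ \text{ and }\ \langle\hat Y,\theta\rangle\le1 .$$
Otherwise let $F(Y,\tau)=0$. Call $(x,\theta)$ *regular* if $\|\theta\|\le1.01\sqrt N$ and $|\langle\theta,x\rangle|\le m^{1/4}$. This holds with probability $1-o(\delta)$.

We first bound the risk for a regular pair. It equals the probability of the answer $0$, so we may assume $D\tau^2<1$. Let $Y=x+\tau Z$. By Chebyshev's inequality and $\operatorname{Var}\|Z\|\le1$, we have $\langle Y,x\rangle\ge1-\varepsilon/2$ and $\|Y\|\le2+\tau\sqrt N$, except with probability at most $(1+4\varepsilon^{-2})\tau^2\le D\tau^2/2$. In that case
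$$\langle\hat Y,x\rangle\ge\frac{(1-\varepsilon/2)\lambda}{2\lambda+\sqrt{D\tau^2}}\ge(1-\varepsilon)\lambda .$$

If $D\tau^2\le0.4$, the fraction exceeds $\sqrt2\lambda$, so $R(\tau)\le D\tau^2/2$. If $D\tau^2>0.4$, regularity shows that $\langle\hat Y,\theta\rangle>1$ requires $\|Z\|<0.99\sqrt N$ or $\langle Z,\theta\rangle>0.95\|\theta\|$. This has probability at most $0.2$. Hence $R(\tau)\le0.2+D\tau^2/2\le D\tau^2$.

Now run the algorithm with every answer replaced by $0$. Its queries $Y_1,Y_2,\ldots$ and its output $Y_0$ depend only on $(A,y)$ and its own randomness. Let $P$ project onto the row space of $A$, and let $\omega=Px/\|Px\|$. Given $(A,y)$, the vector $x-Px$ is spherically symmetric in $\ker A$. Concentration on the sphere and a union bound give, with probability $1-o(\delta)$,
$$\|Px\|\le(1+\varepsilon/2)\lambda,\qquad|\langle\hat Y_i,x-Px\rangle|\le\varepsilon\lambda/2\quad\text{for all }i\ge0 .$$
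Then every $\langle\hat Y_i,x\rangle$ is below $\sqrt2\lambda$, and in particular $\|Y_0-x\|>1/2$. Moreover, $\langle\hat Y_i,x\rangle\ge(1-\varepsilon)\lambda$ forces $\langle\hat Y_i,\omega\rangle\ge1-2\varepsilon$, that is, $\|\hat Y_i-\omega\|^2\le4\varepsilon$.

The vector $\theta$ is independent of $\omega$ and the $Y_i$. Put $\ell=\sqrt{\log(1/\delta)}$. We have $\langle\omega,\theta\rangle>\ell+1$ with probability $\delta^{1/2+o(1)}\ge3\delta$. For each query with $\|\hat Y_i-\omega\|^2\le4\varepsilon$,
$$\mathbb P\big(\langle\hat Y_i-\omega,\theta\rangle<-\ell\big)\le\delta^{1/(8\varepsilon)} .$$
These probabilities sum to at most $\delta^{1/(10\varepsilon)}\le\delta$.

Thus, with probability at least $2\delta-o(\delta)$, the pair is regular and $F$ answers $0$ to every query. The true run then equals the modified run and fails. Averaging gives the required regular pair. ∎

For $j\ge\log(1/\varepsilon)$, Theorems 4 and 6 show that the optimal number of calls in this setting is $\delta^{-\Theta(1/\varepsilon)}$.

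The same example defeats AMP started at zero. Its first query $A^\top y/m$ lies in the row space of $A$, and with probability above $0.15$ the denoiser vanishes near that point. The estimate and the divergence correction are then both zero, and AMP repeats this query forever.

## 4. Algorithm

The algorithm runs in $L$ phases of $T$ steps. Let $s=\varepsilon/20$, and let $T$ be the least integer with $(1-s)^{T-1}\le1/(Nm)$. Put $k=\lfloor sm\rfloor$ and $m_0=m-2k$. We split the measurements into a *main block* of $m_0$ rows, a *reference block* of $k$ rows, and $T$ *validation blocks* of $\lfloor k/T\rfloor$ rows each. All phases use the same blocks.

With the absolute constant $C_0\ge1$ of Lemma 7, set
$$\kappa=C_0\sqrt{\frac{T+u}{sm}},\qquad p=\frac1m\Big(\frac{s}{60C_0}\Big)^Te^{-4(T+u)-10u/s},\qquad K=\lceil u/p\rceil .$$
If $C$ is large enough, the assumption on $m$ gives
$$1/s\le T\le u/s,\qquad T\le k/10,\qquad\kappa\le s/10 .$$

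A phase has noise levels $\tau_t=(1-s)^t\tau_0$ for $0\le t<T$, and iterates $X_0,\ldots,X_T$. Its last level is $\zeta=\tau_{T-1}$, so that $Nm\le\tau_0/\zeta\le2Nm$.

It is convenient to lift the problem to $\mathbb R^N\times\mathbb R\times\mathbb R^T$. Let $\pi$ be the projection onto the first factor, and let $f_0,\ldots,f_{T-1}$ be the standard basis of the last. Define
$$\bar x=(x,\sigma,0),\qquad\bar X_t=(X_t,0,-\zeta f_t),\qquad e_t=\bar x-\bar X_t .$$
The last coordinates make the errors $e_t$ linearly independent.

In each phase the algorithm draws a standard Gaussian matrix $A'\in\mathbb R^{m\times T}$. It can then compute
$$[A,\xi,A']\,e_t=y-AX_t+\zeta A'f_t .$$
Let $\bar A$ be the main block of $[A,\xi,A']$ divided by $\sqrt{m_0}$, and let $B$ be the reference block divided by $\sqrt k$.

---

**Algorithm 1: Compressed sensing with a black-box denoiser**

Run one phase for each of $\zeta=2^{L-1}\tau_*,\,2^{L-2}\tau_*,\ldots,\tau_*$. The first phase starts at $X_0=0$. Each later phase starts at the previous output plus $2\sqrt m\,\zeta W$, with a fresh $W$. Return the output of the last phase.

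A phase performs the following for $t=0,\ldots,T-1$ and outputs $X_T$.

1. Apply Gram–Schmidt to $\bar Ae_0,\ldots,\bar Ae_t$ to obtain orthonormal vectors $z_0,\ldots,z_t$. Let $v_j=\bar A^\top z_j$. Only the computable part $\pi v_j$ is used.
2. Let $\hat U$ be the triangular factor, with positive diagonal, in the QR decomposition of $B[e_0,\ldots,e_t]$. Round each entry of $\hat a=\hat U^{-\top}\mathbf 1$ to the nearest multiple of $h=1/(m\tau_0)$. Call the result $b=(b_0,\ldots,b_t)$.
3. Let $\mathcal H$ be the affine hull of $\bar X_0,\ldots,\bar X_t$. Let $\hat X$ minimize $\|B(\bar x-\bar X)\|$ over $\bar X\in\mathcal H$.
4. Repeat $K$ times, independently. Draw $\rho$ uniformly from the multiples of $1/m$ in $[0,1-s]$. Draw $X'$ uniformly from the ball in $\mathcal H$ with center $\hat X$ and radius $60\kappa\sqrt m\,\tau_t$. Draw $W$, and call $F(Y,\tau_t)$ at
$$Y=\pi X'+\rho\tau_t\frac{\sqrt{m_0}}{\|b\|}\sum_{j\le t}b_j\,\pi v_j+\tau_t\sqrt{1-\rho^2}\,W .$$
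   Omit the middle term if $b=0$.
5. Let $X_{t+1}$ be the answer with the least sum of squared residuals on validation block $t$.

---

Since $\hat U^{-\top}$ is lower triangular, the entry $b_j$ is fixed at step $j$ and does not change later. This fact will keep the noise Gaussian.

Orthogonalized iterations appear in Montanari and Wu (2022), and optimal combinations of past iterates appear in Liu et al. (2022). Both are analyzed there through state evolution.

### 4.1 Analysis of One Phase

In this subsection $X_0$ is deterministic. Let $q_0,q_1,\ldots$ be the Gram–Schmidt basis of $e_0,e_1,\ldots$, and let $S$ be the triangular factor of $B[q_0,\ldots,q_{T-1}]$. The first lemma uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

**Lemma 7.** Let $G$ be an auxiliary upper triangular $T\times T$ matrix with independent $\mathcal N(0,1)$ entries on and above the diagonal. There are a filtration $(\mathcal G_t)$, scalars $\chi_t$ and vectors $g_t$ such that
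$$v_t=\chi_tq_t+m_0^{-1/2}\Big(g_t-\sum_{i\le t}G_{it}q_i\Big). \tag{4}$$
Here $b_t$ is $\mathcal G_t$-measurable, while $g_t$ is standard Gaussian, $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$. For a suitable absolute $C_0$, with probability at least $1-6Te^{-u}$,
$$\|\operatorname{diag}(\chi)-I\|\le\kappa,\qquad m_0^{-1/2}\|G\|\le\kappa,\qquad\|S-I\|\le\kappa . \tag{5}$$

**Proof.** Let $\mathcal G_0$ contain all randomness except $\bar A$ and $G$. Obtain $\mathcal G_{t+1}$ from $\mathcal G_t$ by adding $\bar Aq_t$, $v_t$ and column $t$ of $G$. Then $e_t$, $q_t$ and $b_t$ are $\mathcal G_t$-measurable. Put
$$\bar A_t=\Big(I-\sum_{j<t}z_jz_j^\top\Big)\bar A\Big(I-\sum_{j<t}q_jq_j^\top\Big).$$
We claim that, given $\mathcal G_t$, this is a Gaussian matrix between the two orthogonal complements, with independent entries of variance $1/m_0$. The difference $\bar A-\bar A_t$ is $\mathcal G_t$-measurable.

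The claim holds at $t=0$. Assume it at $t$. Then $\bar A_tq_t=\chi_tz_t$, where $m_0\chi_t^2$ is chi-squared with $m_0-t$ degrees of freedom. The matrix $\bar A_t(I-q_tq_t^\top)$ is conditionally independent of this vector. Its row $w_t$ in direction $z_t$ is therefore Gaussian on $\operatorname{span}(q_0,\ldots,q_t)^\perp$, and is conditionally independent of the remainder $\bar A_{t+1}$. This proves the claim at $t+1$.

Since $z_t\perp\bar Aq_j$ for $j<t$, we have $v_t=\chi_tq_t+w_t$. Setting $g_t=\sqrt{m_0}\,w_t+\sum_{i\le t}G_{it}q_i$ proves (4).

Next condition on all randomness except $B$. The vector $q_t$ depends on $B$ only through $Bq_0,\ldots,Bq_{t-1}$, and it is orthogonal to $q_0,\ldots,q_{t-1}$. Hence the vectors $Bq_t$ are independent $\mathcal N(0,I/k)$. By the Bartlett decomposition, $kS_{tt}^2$ is chi-squared with $k-t$ degrees of freedom, and the entries of $S$ above the diagonal are independent $\mathcal N(0,1/k)$.

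By Jensen's inequality, a triangular standard Gaussian matrix has expected norm at most that of a full one. Its norm is thus at most $2\sqrt T+\sqrt{2u}$, except with probability $e^{-u}$. The square root of a chi-squared variable with $n$ degrees of freedom is within $1+\sqrt{2u}$ of $\sqrt n$, except with probability $2e^{-u}$. A union bound gives (5). ∎

When $b\ne0$ at step $t$, define
$$Z_t=\|b\|^{-1}\sum_{j\le t}b_j\,\pi g_j .$$
The denoiser influences the coefficients $b_j$. The next lemma shows that it nevertheless cannot steer $Z_t$ into a small set.

**Lemma 8.** For every integer $n\ge1$ and measurable $H\subseteq\mathbb R^N$, at step $t$,
$$\mathbb P\big(\|b/h\|^2=n,\ Z_t\in H\big)\le\gamma(H).$$

**Proof.** For $j\le t$, let $b_j'=b_j\mathbf 1\{\sum_{i\le j}b_i^2\le nh^2\}$ and $g_j'=\pi g_j$. Let $b'_{t+1}=(nh^2-\sum_{j\le t}b_j'^2)^{1/2}$, and let $g'_{t+1}\sim\gamma$ be independent of everything else.

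Each coefficient $b'_j$ is determined before $g'_j$ is revealed. For fixed $\theta\in\mathbb R^N$, the sequence
$$\exp\Big(\mathrm i\Big\langle\theta,\sum_{j\le l}b_j'g_j'\Big\rangle+\frac{\|\theta\|^2}2\sum_{j\le l}b_j'^2\Big)$$
is therefore a bounded martingale in $l$ with mean one. The final sum of squares is the constant $nh^2$, so $\sum_{j\le t+1}b_j'g_j'\sim\mathcal N(0,nh^2I)$. On the event $\|b/h\|^2=n$, this vector equals $h\sqrt n\,Z_t$. ∎

Let $\mathcal E_t$ be the event that (5) holds for the leading blocks of size $t+1$. It contains the event (5), and it is determined before the draws of step $t$. We will maintain the invariant
$$\|e_t\|^2\le(1-10s)\,m\tau_t^2 . \tag{6}$$

**Lemma 9.** Suppose that $\mathcal E_t$ and (6) hold. Then $1\le\|b/h\|^2\le e^{2u}$. Moreover, there are $\rho^*\in(0,1-s]$ and $X^*\in\mathcal H$, determined before the draws of step $t$, with $\|X^*-\hat X\|\le26\kappa\sqrt m\,\tau_t$, such that every query of step $t$ has the form
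$$Y=x+\tau_t\big(\rho Z_t+\sqrt{1-\rho^2}\,W\big)+\Delta . \tag{7}$$
The vector $\Delta$ does not depend on $W$, and
$$\|\Delta\|\le\|X'-X^*\|+2\sqrt m\,\tau_t|\rho-\rho^*| .$$

**Proof.** Restrict all matrices to the indices $0,\ldots,t$. Write $[e_0,\ldots,e_t]=QU$ with $Q=[q_0,\ldots,q_t]$, and put $a=U^{-\top}\mathbf 1$. Then
$$\bar x-\mathcal H=\{Qc:\langle a,c\rangle=1\},$$
so $d=1/\|a\|$ is the distance from $\bar x$ to $\mathcal H$. The last $T$ coordinates give $d\ge\zeta/\sqrt T$, and clearly $d\le\|e_t\|\le\sqrt m\,\tau_0$.

Since $\hat U=SU$, we have $\hat a=S^{-\top}a$, and hence $\|\hat a-a\|\le2\kappa\|a\|$. Rounding adds an error of at most $h\sqrt T\le\kappa\|a\|$. Thus
$$\|b-a\|\le3\kappa\|a\| .$$
In particular $b\ne0$, and the integer $\|b/h\|^2$ is at most $4Tm^2\tau_0^2/\zeta^2\le e^{2u}$.

Define
$$c=\big(\operatorname{diag}(\chi)-m_0^{-1/2}G\big)b,\qquad c'=(S^\top S)^{-1}a .$$
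Both vectors are within $6\kappa\|a\|$ of $a$. Therefore $c/\langle a,c\rangle$ and $c'/\langle a,c'\rangle$ are both within $13\kappa d$ of $a/\|a\|^2$.

The least squares solution is $\hat X=\bar x-Qc'/\langle a,c'\rangle$. Put
$$X^*=\bar x-\frac{Qc}{\langle a,c\rangle},\qquad\rho^*=\frac{\|b\|}{\tau_t\sqrt{m_0}\,\langle a,c\rangle}.$$
Then $\|X^*-\hat X\|\le26\kappa d\le26\kappa\sqrt m\,\tau_t$, and (6) gives
$$\rho^*\le\frac{1+3\kappa}{1-6\kappa}\sqrt{\frac{1-10s}{1-2s}}\le1-s .$$

By (4), $\sum_jb_jv_j=Qc+m_0^{-1/2}\sum_jb_jg_j$. Substituting this into the query gives (7) with
$$\Delta=\pi(X'-X^*)+\frac{\rho-\rho^*}{\rho^*}\,\pi(\bar x-X^*).$$
Finally, $\|\bar x-X^*\|/\rho^*=\tau_t\sqrt{m_0}\,\|c\|/\|b\|\le2\sqrt m\,\tau_t$. ∎

**Lemma 10.** There is a number $\beta\le\min\{s,\,C\varepsilon^{-5}u^2/m\}$, the same for all phases, with the following property. If (6) holds at $t=0$, then with probability at least $1-9Te^{-u}$,
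$$\|X_T-x\|^2\le(1+s)^2R(\zeta)+\beta\sigma^2 . \tag{8}$$

**Proof.** Fix a step $t$ and let
$$\Omega=\{z:\|F(x+\tau_tz,\tau_t)-x\|^2\le(1+s)R(\tau_t)\}.$$
Markov's inequality gives $\gamma(\Omega)\ge s/2\ge e^{-u}$. For each of the at most $m$ values of $\rho$, let $\varphi_\rho$ be the function of Lemma 3(a). That lemma gives $\gamma\{\varphi_\rho<e^{-5u/s}\}\le e^{-4u}$.

Sum Lemma 8 over $\rho$ and over $n\le e^{2u}$. Outside an event of probability $e^{-u}$, the bound $1\le\|b/h\|^2\le e^{2u}$ implies
$$\varphi_\rho(Z_t)\ge e^{-5u/s}\qquad\text{for every }\rho . \tag{9}$$

*Finding a good answer.* Condition on everything that precedes the draws of step $t$, and suppose that $\mathcal E_t$, (6) and (9) hold. Since $\dim\mathcal H\le T$, a comparison of volumes shows that one trial has
$$|\rho-\rho^*|\le1/m,\qquad\|X'-X^*\|\le\tau_t\sqrt{s(T+u)}$$
with probability at least $m^{-1}(s/(60C_0))^T$.

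For such a trial, $\|\Delta\|\le2\tau_t\sqrt{s(T+u)}$. As $1-\rho^2\ge s$, the term $\Delta$ in (7) amounts to a shift of $W$ of squared norm at most $4(T+u)$. By Lemma 3(b) and (9), each trial therefore has $(Y-x)/\tau_t\in\Omega$ with probability at least $p$. One of the $K$ trials does so, except with probability $e^{-u}$.

*Selecting an answer.* Validation block $t$ is independent of the $K$ answers. For an answer $X$, let $V(X)$ be its mean squared residual on this block minus that of $x$. The algorithm minimizes $V$. By Bernstein's inequality and a union bound, except with probability $e^{-u}$ all answers satisfy
$$\big|V(X)-\|X-x\|^2\big|\le\eta\big(\|X-x\|^2+2\sigma\|X-x\|\big),$$
where
$$\eta^2=O\Big(\frac{u+\log K}{\lfloor k/T\rfloor}\Big)=O\Big(\frac{u^2\log(1/s)}{s^3m}\Big).$$

The assumption on $m$ gives $\eta\le s/8$. The deviation is thus at most $\frac s4\|X-x\|^2+8\eta^2\sigma^2/s$. Comparing the selected answer with a good one yields
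$$\|X_{t+1}-x\|^2\le(1+s)^2R(\tau_t)+\beta\sigma^2,\qquad\beta=20\eta^2/s . \tag{10}$$
This $\beta$ satisfies the stated bounds.

*Continuing the induction.* For $t+1<T$, inequalities (2) and (10) give
$$\|e_{t+1}\|^2\le(1+s)^2(\sigma^2+R(\tau_t))+\zeta^2\le\Big(\frac{1+5s}{1+20s}+s\Big)m\tau_{t+1}^2\le(1-10s)\,m\tau_{t+1}^2 ,$$
where we used $s\le1/200$. So (6) persists, and (10) at $t=T-1$ is (8). The exceptional events have total probability at most $6Te^{-u}+3Te^{-u}$. ∎

### 4.2 Restarting

The cost of guessing grows exponentially with the length of a phase. Restarting keeps the phases short, and the added noise allows the measurements to be used again.

**Proof of Theorem 4.** Call a phase *successful* if (8) holds. In the first phase $\|e_0\|^2\le5\zeta^2$, so Lemma 10 applies.

Consider a later phase, and put $\nu=2\sqrt m\,\zeta$. Let $f(\mathcal D,X_0)$ be its probability of failure given the data $\mathcal D=(A,\xi)$ and the starting point $X_0$.

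Suppose first that it starts at $x+\nu W$, which is independent of $\mathcal D$. Except with probability $e^{-m/4}$, we have $\|W\|^2\le2N+m$. Since $\sigma^2\le m\zeta^2$ by (2), this gives
$$\|e_0\|^2\le(8N+4m+2)\,m\zeta^2\le(1-10s)\,m\tau_0^2 .$$
Lemma 10 then shows that
$$\mathbb Ef(\mathcal D,x+\nu W)\le9Te^{-u}+e^{-m/4}\le me^{-u}.$$

The actual starting point is $X+\nu W$, where $X$ is the previous output. The previous phase had last level $2\zeta$. If it was successful, (2) and (8) give $\|X-x\|\le\nu$. Conditionally on $\mathcal D$ and $X$, Lemma 3(b) yields
$$\mathbb E_Wf(\mathcal D,X+\nu W)\le\big(e\,\mathbb E_Wf(\mathcal D,x+\nu W)\big)^{1/2}.$$
The right side does not involve $X$. By Jensen's inequality, this phase is the first to fail with probability at most $(eme^{-u})^{1/2}\le\delta/L$.

All phases therefore succeed with probability at least $1-\delta$. In the last phase $\zeta=\tau_*$, and (8) gives the stated error. The number of calls is $LTK$, which is bounded by (3) because $T=O(\varepsilon^{-1}\log(Nm))$. ∎

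The proof uses (2) only at the levels of the schedule. These are fixed in advance, and there are at most $LT$ of them.

## 5. Applications

### 5.1 Learned Denoisers

Let $x$ be drawn from a distribution on the unit ball, independently of $A$. Suppose that a reference denoiser $F^*$ has risk at most $D\tau^2$ for almost every $x$ and all $\tau$. We are given only a learned denoiser $F$ with
$$\mathbb E_{x,Z}\|F(x+\tau Z,\tau)-F^*(x+\tau Z,\tau)\|^2\le D'\tau^2\qquad\text{for all }\tau\ge2^{-L}.$$
When $F^*$ is the posterior mean, the left side is the excess population loss of $F$ on the usual training objective.

**Corollary 11.** Let $\sigma=0$, $m\ge C\varepsilon^{-6}u^2$ and
$$m\ge(1+\varepsilon)\Big(\sqrt D+\sqrt{LTD'/\delta}\Big)^2 .$$
Then Algorithm 1, run with $F$ and $\tau_*=2^{-L}$, achieves $\|\hat x-x\|\le\sqrt m\,2^{-L}$ with probability at least $1-2\delta$.

**Proof.** By Markov's inequality, with probability at least $1-\delta$ over $x$, we have $\mathbb E_Z\|F-F^*\|^2\le LTD'\tau^2/\delta$ at every level of the schedule. The triangle inequality in $L^2(\gamma)$ then gives (2) at these levels. ∎

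The threshold is thus unchanged to first order whenever $D'=o(\delta D/(LT))$. Nothing is assumed about $F$ beyond its average error.

### 5.2 Matrices with Repeated Eigenvalues

Theorem 4 also allows a denoiser to be designed for its risk alone. Identify the complex Hermitian $n\times n$ matrices, under the Frobenius norm, with $\mathbb R^N$ for $N=n^2$. Split $\{1,\ldots,n\}$ into consecutive blocks of sizes $n_1,\ldots,n_r$. The matrices whose ordered eigenvalues are constant on each block form a set of dimension
$$D=n^2-\sum_{l=1}^rn_l^2+r .$$

Let $Y$ have eigenvalues $\lambda_1>\cdots>\lambda_n$. Write $\bar\lambda_i$ for the mean over the block of $i$, and write $j\not\sim i$ if $j$ lies in another block. Let $F(Y,\tau)$ keep the eigenvectors of $Y$ and replace $\lambda_i$ by
$$\bar\lambda_i-2\tau^2\sum_{j\not\sim i}\frac1{\lambda_i-\lambda_j}.$$
Set $F=0$ when $Y$ has a repeated eigenvalue. The correction is that of the rotationally invariant estimator (Bun et al., 2016), restricted to pairs in different blocks. This denoiser is not even locally bounded.

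**Theorem 12.** If the ordered eigenvalues of $M$ are constant on each block, then the risk of $F$ at $M$ is at most $D\tau^2$ for every $\tau$.

**Proof.** By scaling, take $\tau=1$. Define
$$d_i=\lambda_i-\bar\lambda_i,\qquad\Sigma_i=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j},\qquad O_i=\sum_{j\not\sim i}\frac1{\lambda_i-\lambda_j},\qquad J_i=\Sigma_i-O_i .$$
A map that keeps the eigenvectors and has eigenvalues $h_i(\lambda)$ has divergence $\sum_i\partial_ih_i+2\sum_ih_i\Sigma_i$.

Gaussian integration by parts (Stein, 1981) applies to the maps below. They are smooth outside the matrices with a repeated eigenvalue. That set has codimension three, so almost every coordinate line avoids it. Their squared norms and first derivatives are bounded by a polynomial times $1+\mathrm{gap}^{-2}$, where $\mathrm{gap}$ is the least eigenvalue spacing. This is integrable against any Gaussian density because of the Jacobian $\prod_{i<j}(\lambda_i-\lambda_j)^2$.

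Let $\psi(Y)=\frac12\sum_id_i^2$. Its gradient has eigenvalues $d_i$. Pairing indices within blocks gives
$$\sum_i\partial_id_i+2\sum_id_iJ_i=n-r+\sum_ln_l(n_l-1)=N-D . \tag{11}$$
The Laplacian of $\psi$ is therefore $N-D+2\sum_id_iO_i$. Within a block, $O_i$ decreases as $\lambda_i$ increases, and the $d_i$ sum to zero. Hence $\sum_id_iO_i\le0$. Integrating the heat equation from $\psi(M)=0$ gives $2\,\mathbb E\psi(M+Z)\le N-D$.

The residual $H(Y)=Y-F(Y,1)$ has eigenvalues $d_i+2O_i$. Using (11),
$$2\operatorname{div}H-\|H\|_F^2=2(N-D)-2\psi+4\sum_i\big(\partial_iO_i+\Sigma_i^2-J_i^2\big).$$
For any three distinct numbers, the cyclic sum of $1/((\lambda_i-\lambda_j)(\lambda_i-\lambda_l))$ is zero. Consequently
$$\sum_i(\Sigma_i^2-J_i^2)=\sum_i\sum_{j\not\sim i}(\lambda_i-\lambda_j)^{-2}=-\sum_i\partial_iO_i ,$$
and the last sum in the previous display vanishes. The risk is
$$\mathbb E\|Z-H(M+Z)\|_F^2=N-2(N-D)+2\,\mathbb E\psi(M+Z)\le D .\qquad∎$$

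By Corollary 5, a Hermitian matrix with known multiplicities can be recovered in polynomial time from $(1+\varepsilon)D$ Gaussian measurements, plus a polylogarithmic term. No eigenvalue gap is needed.

For example, let $M$ have eigenvalues $\pm1$, each of multiplicity $n/2$. Then $D=n^2/2+2$. Minimizing the spectral norm has its threshold at $3n^2/4$ by the theory of Amelunxen et al. (2014), since the normal cone at $M$ is a product of two semidefinite cones of total statistical dimension $n^2/4$.

## 6. Conclusion

We have shown that the denoising threshold of compressed sensing is achievable in polynomial time with any measurable denoiser. Without a Lipschitz assumption, AMP must be replaced, and a failure probability $\delta$ can require $\delta^{-\Omega(1/\varepsilon)}$ calls. The algorithm is intended as a complexity result, and its constants have not been optimized. It remains open whether the number of calls can be independent of $N$ when $\delta$ is constant, and whether the result extends beyond Gaussian measurements.
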